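\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}

\title{\LARGE \bf Fair Aggregators in Energy Markets: Counterexamples and a Short Proof of a Corrected Quasiconcavity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregators buy energy at a price that depends on total demand and share it among their users. Li, Motoki and Zhang state that if the sharing is $\alpha$-fair, utilities are concave and the price is increasing, then the aggregators' game is quasiconcave and has a pure Nash equilibrium. We show that this theorem cannot be proved as stated: both conclusions fail for a linear price and three users with linear utilities.

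We then prove a corrected theorem by a short argument without derivatives or multipliers. For a nonconstant price $p$, quasiconcavity holds for all concave utilities exactly when $\alpha\in\{0,\infty\}$ and the expenditure $Qp(Q)$ is convex. For $1\le\alpha<\infty$ it holds under a curvature condition that covers quadratic utilities with convex prices. If every aggregator falls in one of these cases and very large purchases are unprofitable, a pure equilibrium exists.
\end{abstract}

\section{Introduction}
Small users of electricity usually reach the wholesale market through an aggregator, which decides how much to buy and how to divide it. These decisions are coupled. A large aggregator moves the price, and the price determines which divisions are fair. In this paper we ask two questions: 1) when is the payoff of a fair aggregator quasiconcave in its purchase, and 2) when do competing aggregators have a pure equilibrium?

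Li, Motoki and Zhang modeled one aggregator in~\cite{balancing} and several in~\cite{source}, using the $\alpha$-fair objectives of~\cite{mo}. The main result of the second paper, \cite[Theorem~2]{source}, asserts that concave utilities and a continuous increasing price suffice for both properties. Its proof identifies the derivative of the payoff with the multiplier $\lambda$ of the constraint on the total allocation. This leaves out the effect of the purchase on the price. Already for one user and $\alpha=0$, the multiplier is $U'-p$, whereas the derivative of the payoff $U(y)-yp$ is $U'-p-yp'$. We show that the gap cannot be closed without further hypotheses.

\subsection{Summary of Results and Contributions}
For every $\alpha\in[0,\infty]$ we give a two-player game, with one $\alpha$-fair aggregator and one individual user, that meets the hypotheses of~\cite{source} and has no pure equilibrium. When $0<\alpha<\infty$ the price is linear.

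Next, we recover quasiconcavity under the curvature conditions of Assumption~\ref{ass:curv}, and existence under one further boundedness condition. To reach a given payoff at an intermediate purchase, it is enough to reach it at that price with \emph{at most} that much energy. For $\alpha\ge1$ a power mean of the two endpoint allocations does this, and for $\alpha=0$ a truncated average does. Smooth and nonsmooth utilities are treated together, with no analysis of optimality conditions.

The closest earlier positive result is~\cite[Theorem~3]{balancing}, which concerns one aggregator with quadratic utilities, a smooth convex price and $\alpha\in\{0,1,\infty\}$. We take from it the factorization of surplus into quantity times margin. With one user per aggregator, the model is a Cournot game among buyers. Convex expenditure then corresponds to the concave industry revenue of Murphy, Sherali and Soyster~\cite{mss}, and Ewerhart~\cite{ewerhart} has studied Cournot games through concavity after power transformations. Novshek~\cite{novshek} showed that two firms with linear costs may have no equilibrium under general demand. Our example with a nonlinear price is of this known kind, while our examples with a linear price arise from the fairness objective. We know of no earlier correction of~\cite[Theorem~2]{source}.

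Section~\ref{sec:model} sets up the model. Section~\ref{sec:game} states the results and proves the corrected theorem. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conc} concludes.

\subsection{Limitations}
Our positive theorem has stronger hypotheses than the statement in~\cite{source}, as it must. It does not cover $0<\alpha<1$, where quasiconcavity can fail even for quadratic utilities and a linear price. For $1\le\alpha<\infty$ our condition is sufficient, and we do not claim that it is necessary. In that range the model gives payoff $-\infty$ to an aggregator that cannot offer every user a positive surplus, and this can occur at an equilibrium. We do not study uniqueness.

\section{Problem Formulation and Preliminaries}\label{sec:model}
We use the model of~\cite{source}. Aggregator $j\in\{1,\dots,M\}$ has $N_j$ users, with utilities $U_{ji}$, and buys $y_j\ge0$. The price is $p(Q)$, where $Q=\sum_j y_j$. We write $|\x|=\sum_i x_i$ and $a^+=\max\{a,0\}$.

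\subsection{Allocation within an Aggregation}
For $0\le\alpha<\infty$ let $\Phi_\alpha(\s)=\sum_i\phi_\alpha(s_i)$, where
\[
\phi_\alpha(s)=\frac{s^{1-\alpha}}{1-\alpha}\quad(\alpha\ne1),\qquad \phi_1(s)=\log s,
\]
and $\phi_\alpha(0)=-\infty$ if $\alpha\ge1$. Let $\Phi_\infty(\s)=\min_i s_i$. Each $\Phi_\alpha$ is concave, nondecreasing and continuous as a map from the nonnegative orthant to $[-\infty,\infty)$. Aggregator $j$ has a parameter $\alpha_j$ and the payoff
\begin{equation}\label{eq:J}
\begin{aligned}
J_j(\y)=\max_{\x\ge0}\ &\Phi_{\alpha_j}(\s)\\
\text{s.t. }&|\x|=y_j,\\
&s_i=U_{ji}(x_i)-p(Q)x_i\ge0\quad\forall i.
\end{aligned}
\end{equation}
We set $J_j=-\infty$ when this problem is infeasible.

\subsection{The Game}
A profile is a pure Nash equilibrium if each $y_j$ maximizes $J_j(\cdot,\y_{-j})$ over $[0,\infty)$. In particular, a feasible profile with no improving feasible deviation is an equilibrium, so our nonexistence results also apply if infeasible purchases are forbidden. A function of one variable is quasiconcave if its superlevel sets are intervals.

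When discussing one aggregator we drop the index $j$. We then write $y$ for its purchase, $Y$ for the total purchase of its rivals, and $J(y,Y)$ for its payoff.

\subsection{Power Means}
Given a weight $\theta\in(0,1)$ and $a,b>0$, put
\[
m_r(a,b)=\big((1-\theta)a^r+\theta b^r\big)^{1/r},
\]
with $m_0(a,b)=a^{1-\theta}b^\theta$ and $m_{-\infty}(a,b)=\min\{a,b\}$. We use the following classical facts~\cite{hlp}. For $r\le1$ we have $m_r\le m_1$, and Minkowski's inequality states that
\begin{equation}\label{eq:mink}
\textstyle\sum_i m_r(a_i,b_i)\le m_r\big(\sum_i a_i,\sum_i b_i\big).
\end{equation}
For $1\le\alpha\le\infty$ and $r=1/\alpha-1$,
\begin{equation}\label{eq:holder}
m_r(a,b)\,m_1(c,d)\ge m_{1-\alpha}(ac,bd).
\end{equation}
For $\alpha=1$ this is $m_1\ge m_0$. For $\alpha>1$ it is H\"older's inequality $\|fg\|_{-r}\le\|f\|_{\alpha-1}\|g\|_1$ on two points of mass $1-\theta$ and $\theta$, with $f=(\frac1{ac},\frac1{bd})$ and $g=(c,d)$. This form of the inequality is familiar from Brunn--Minkowski theory~\cite{gardner}.

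\begin{definition}
Let $-1\le r\le0$. A function $f$ on $(0,\infty)$ is \emph{convex in $x^r$} if, for all $a,b,\theta$,
\begin{equation}\label{eq:rconv}
f(m_r(a,b))\le(1-\theta)f(a)+\theta f(b).
\end{equation}
For $r=0$ this means that $f$ is a convex function of $\log x$.
\end{definition}

We need three properties of this notion.
\begin{enumerate}
\item[P1)] A convex nondecreasing function is convex in $x^r$, because $m_r\le m_1$.
\item[P2)] If $f$ is nondecreasing and convex in $x^r$, then so is $f(\cdot+Y)$ for $Y\ge0$. Indeed, \eqref{eq:mink} gives $m_r(a,b)+Y\le m_r(a+Y,b+Y)$.
\item[P3)] $f$ is convex in $x^{-1}$ if and only if $xf(x)$ is convex. To see this, put $c=m_{-1}(a,b)$ and $\tau=\theta c/b$, which runs over $(0,1)$ with $\theta$. Then $c=(1-\tau)a+\tau b$, and \eqref{eq:rconv} multiplied by $c$ reads $cf(c)\le(1-\tau)af(a)+\tau bf(b)$.
\end{enumerate}

\section{Nash Equilibria of the Aggregator Game}\label{sec:game}
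We pass from quasiconcavity to equilibrium by the usual fixed point argument~\cite{debreu}. Since payoffs may equal $-\infty$, we work directly with the following theorem.

\begin{proposition}[Kakutani~\cite{kakutani}]\label{prop:kak}
A correspondence from a nonempty compact convex subset of $\mathbb R^M$ to itself, with closed graph and nonempty convex values, has a fixed point.
\end{proposition}

Our first assumption is that of~\cite{source}, with continuity of the utilities at zero made explicit. It is in force throughout.

\begin{assumption}[Utilities and Price]\label{ass:base}
Each $U_{ji}:[0,\infty)\to\mathbb R$ is continuous and concave, with $U_{ji}(0)=0$. The price $p:[0,\infty)\to\mathbb R$ is continuous and nondecreasing.
\end{assumption}

The second assumption is the one we add. Different aggregators may satisfy different alternatives.

\begin{assumption}[Curvature for Aggregator $j$]\label{ass:curv}
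Either
\begin{enumerate}
\item[a)] $\alpha_j\in\{0,\infty\}$ and $Qp(Q)$ is convex; or
\item[b)] $1\le\alpha_j<\infty$, and $p(x)$ and all $-U_{ji}(x)/x$ are convex in $x^r$, where $r=1/\alpha_j-1$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:base}, the following hold.
\begin{enumerate}
\item[i)] If aggregator $j$ satisfies Assumption~\ref{ass:curv}, then $J_j(\cdot,\y_{-j})$ is quasiconcave for every $\y_{-j}$.
\item[ii)] Suppose that all aggregators satisfy Assumption~\ref{ass:curv}, and that for some $K>0$,
\begin{equation}\label{eq:K}
U_{ji}(K)<Kp(K)\quad\text{for all }i,j.
\end{equation}
Then there is a pure Nash equilibrium at which every problem \eqref{eq:J} is feasible.
\end{enumerate}
\end{theorem}

Since $U_{ji}(x)/x$ is nonincreasing, \eqref{eq:K} holds whenever $p$ is unbounded. It cannot simply be dropped: a lone user with $U(x)=2x$ facing $p(Q)=Q/(1+Q)$ has no optimal purchase.

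By P1 and P3, the theorem covers quadratic utilities $bx-ax^2$, $a>0$, with any convex nondecreasing price, provided no $\alpha_j$ lies in $(0,1)$. This includes the social welfare, proportionally fair and max-min markets simulated in~\cite{source}.

The next two results show why Assumption~\ref{ass:base} is not enough. They are proved in Section~\ref{sec:counter}.

\begin{theorem}\label{thm:none}
For every $\alpha_1\in[0,\infty]$ there is a game with two aggregators and no pure Nash equilibrium that satisfies Assumption~\ref{ass:base} and \eqref{eq:K}. The first aggregator has at most two users, and the second has one user and $\alpha_2=0$. The price is strictly increasing, and it is $p(Q)=Q$ if $0<\alpha_1<\infty$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix $\alpha\in[0,\infty]$ and a nonconstant price $p$ satisfying Assumption~\ref{ass:base}.
\begin{enumerate}
\item[i)] $J(\cdot,Y)$ is quasiconcave for all $Y\ge0$ and all groups of users satisfying Assumption~\ref{ass:base} if and only if $\alpha\in\{0,\infty\}$ and $Qp(Q)$ is convex.
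\item[ii)] Let $p(Q)=cQ$, $c>0$. Then $J(\cdot,Y)$ is quasiconcave for all $Y\ge0$ and all groups with utilities $b_ix-a_ix^2$, $a_i,b_i>0$, if and only if $\alpha\notin(0,1)$.
\end{enumerate}
\end{theorem}

\subsection{A Reduction for Theorem~\ref{thm:main}}
Fix an aggregator, its rivals' total $Y$, and a level $t\in[-\infty,\infty)$. Put $q(y)=p(y+Y)$. Let $G(y)$ be the set of allocations $\x\ge0$, \emph{of any total}, whose surpluses $s_i=U_i(x_i)-q(y)x_i$ satisfy $\s\ge0$ and $\Phi_\alpha(\s)\ge t$. This set is convex, and it can only shrink as $y$ grows. Define
\[
S_t=\{y\ge0:\ |\x|=y\text{ for some }\x\in G(y)\}.
\]
The maximum in \eqref{eq:J} is attained whenever the problem is feasible. Hence $S_t=\{y:J(y,Y)\ge t\}$ for real $t$, while $S_{-\infty}$ is the set of feasible purchases. We prove that every $S_t$ is an interval.

Let $y^0<y<y^1$ with $y^0,y^1\in S_t$. For $k=0,1$ choose $\x^k\in G(y^k)$ with $|\x^k|=y^k$, and let $\s^k$ be its surplus vector at the price $q(y^k)$. It suffices to find
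\begin{equation}\label{eq:goal}
\z\in G(y)\quad\text{with}\quad|\z|\le y.
\end{equation}
Indeed, $\x^1\in G(y)$ and $|\x^1|>y$, so the segment from $\z$ to $\x^1$ then contains a point of $G(y)$ with total $y$.

\subsection{Proof of Theorem~\ref{thm:main}(i) when $1\le\alpha\le\infty$}
Put $r=1/\alpha-1$ and $A_i(x)=U_i(x)/x$. The functions $p$ and $-A_i$ are convex in $x^r$, by assumption if $\alpha<\infty$ and by P3 if $\alpha=\infty$. By P2, so is $q$.

If $t\le\Phi_\alpha(\mathbf 0)$, take $\z=\mathbf 0$. Otherwise every $s_i^k$ is positive, and hence so are the quantities $x_i^k$ and the margins $d_i^k=A_i(x_i^k)-q(y^k)$. Choose $\theta$ with $y=m_r(y^0,y^1)$ and set
\[
z_i=m_r(x_i^0,x_i^1).
\]
Then $|\z|\le y$ by \eqref{eq:mink}. By \eqref{eq:rconv} and \eqref{eq:holder}, the surpluses of $\z$ at the price $q(y)$ satisfy
\begin{align*}
s_i=z_i\big(A_i(z_i)-q(y)\big)&\ge m_r(x_i^0,x_i^1)\,m_1(d_i^0,d_i^1)\\
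&\ge m_{1-\alpha}(s_i^0,s_i^1)>0.
\end{align*}
If $\alpha=\infty$, this gives $s_i\ge t$ for all $i$. If $\alpha<\infty$, applying $\phi_\alpha$ and summing gives $\Phi_\alpha(\s)\ge(1-\theta)\Phi_\alpha(\s^0)+\theta\Phi_\alpha(\s^1)\ge t$. Thus \eqref{eq:goal} holds. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}(i) when $\alpha=0$}
By P3, P2 and continuity at zero, $yq(y)$ is convex on $[0,\infty)$. Hence the total surplus $\sum_iU_i(x_i)-|\x|q(|\x|)$ is concave in $\x$. It is therefore at least $t$ at the point of the segment $[\x^0,\x^1]$ with total $y$. Keeping the price at $q(y)$, replace by zero each coordinate of this point whose surplus is negative. The total surplus does not fall, so the resulting $\z$ satisfies \eqref{eq:goal}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
Fix an aggregator with $N$ users and put $s_i(\x,Y)=U_i(x_i)-p(|\x|+Y)x_i$. By \eqref{eq:K} this is negative if $x_i\ge K$, so all feasible allocations lie in $X=[0,K]^N$. The function
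\[
v(Y)=\max_{\x\in X}\Phi_\alpha\big(\s(\x,Y)^+\big)
\]
is continuous into $[-\infty,\infty)$, because $e^{v}$ is the maximum of a jointly continuous real function over a fixed compact set. Clearly $J(\cdot,Y)\le v(Y)$.

Take a maximizer and set its coordinates with negative surplus to zero. This does not raise the price, so it gives a feasible allocation of value $v(Y)$. The set $B(Y)$ of feasible best responses is therefore nonempty and equals $S_{v(Y)}$, which is an interval in $[0,NK]$. Moreover,
\[
B(Y)=\{|\x|:\x\in X,\ \s\ge0,\ \Phi_\alpha(\s^+)\ge v(Y)\},
\]
where $\s=\s(\x,Y)$. These conditions are closed in $(\x,Y)$ and $X$ is compact, so $B$ has a closed graph. Proposition~\ref{prop:kak}, applied to $\y\mapsto\prod_jB_j(\sum_{k\ne j}y_k)$ on $\prod_j[0,N_jK]$, gives the equilibrium. \hfill$\blacksquare$

\section{Counterexamples}\label{sec:counter}
We begin with an example that can be checked by hand and that alone refutes both conclusions of~\cite[Theorem~2]{source}.

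\subsection{Three Users with Linear Utilities}\label{sec:three}
Let $p(Q)=Q$. Aggregator~1 has $\alpha_1=1/2$ and two users, with utilities $27x$ and $15x$. Aggregator~2 has $\alpha_2=0$ and one user, with utility $21x$. Its unique best response is
\begin{equation}\label{eq:br}
y_2=(21-y_1)^+/2.
\end{equation}
Define
\begin{equation}\label{eq:H}
\begin{aligned}
H(y_1,y_2)&=y_1\big[(27-Q)+(15-Q)^+\big]\\
&=y_1\max\{27-Q,\ 2(21-Q)\}.
\end{aligned}
\end{equation}
The problem of aggregator~1 is feasible exactly when $H\ge0$, and then $J_1=2\sqrt H$. For $Q\le15$ this follows from the Cauchy--Schwarz inequality and its equality case. For $Q>15$ the second user must receive nothing. Since $H(0,y_2)=0$, the best responses of aggregator~1 are the maximizers of $H(\cdot,y_2)$.

The payoff $J_1$ is not quasiconcave, because
\[
H(7,7)=98,\quad H(8,7)=96,\quad H(10,7)=100.
\]

Now suppose that \eqref{eq:br} holds and that $y_1$ maximizes $H(\cdot,y_2)$. Then $y_1$ maximizes one of the two parabolas in \eqref{eq:H}. As $y_2\le21/2$, it equals $(27-y_2)/2$ or $(21-y_2)/2$. Together with \eqref{eq:br}, this leaves only $\y=(11,5)$ and $\y=(7,7)$. But
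\begin{align*}
H(11,5)&=121<128=H(8,5),\\
H(7,7)&=98<100=H(10,7).
\end{align*}
So the game has no pure equilibrium.

\subsection{Proof of Theorem~\ref{thm:none} when $0<\alpha_1<\infty$}
When each user draws a large utility from a very small amount of energy, $\Phi_\alpha$ behaves like a weighted sum. This lets us reproduce \eqref{eq:H} in the limit.

\begin{lemma}\label{lem:approx}
Fix $0<\alpha<\infty$, real numbers $b_1,b_2$ and weights $w_1,w_2>0$. Put
\[
H(y,Y)=y\max_{i}w_i\big(b_i-p(y+Y)\big).
\]
For $L>0$ let $J_L$ be the payoff of an $\alpha$-fair aggregator with the two utilities
\[
U_i(x)=b_ix+a_i\min\{Lx,1\},\qquad a_i=Lw_i^{-1/\alpha},
\]
and let $H_L=L^\alpha\big(J_L-\phi_\alpha(a_1)-\phi_\alpha(a_2)\big)$. Then $H_L\le H$. If $y>0$ and $Y_L\to Y$ as $L\to\infty$, then $H_L(y,Y_L)\to H(y,Y)$.
\end{lemma}

\begin{IEEEproof}
We have $L^\alpha\phi_\alpha'(a_i)=w_i$. By concavity, a feasible allocation at price $p$ satisfies
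\[
L^\alpha\big(\phi_\alpha(s_i)-\phi_\alpha(a_i)\big)\le w_i(s_i-a_i)\le w_i(b_i-p)x_i.
\]
Summing gives $H_L\le H$, and so $\limsup H_L(y,Y_L)\le H(y,Y)$.

For the lower bound, give $y-1/L$ to a user attaining the maximum in $H(y,Y)$, and $1/L$ to the other. For large $L$ we have $s_i-a_i=(b_i-p(y+Y_L))x_i$, which is bounded. The allocation is thus feasible, and the second inequality above is an equality. By Taylor's theorem the first is an equality up to $O(1/L)$. The sum over $i$ tends to $H(y,Y)$.
\end{IEEEproof}

Take $p(Q)=Q$, $(b_1,w_1)=(27,1)$ and $(b_2,w_2)=(21,2)$, so that $H$ is the function in \eqref{eq:H}. Keep aggregator~2 as before. Suppose there are equilibria $\y^L$ along a sequence $L\to\infty$. They satisfy \eqref{eq:br}, so we may assume that $y_2^L\to y_2^*\le21/2$. For every $y>0$,
\[
H(\y^L)\ge H_L(\y^L)\ge H_L(y,y_2^L)\longrightarrow H(y,y_2^*).
\]
The limit is positive for $y=1$, so $y_1^L<27$ eventually. Along a subsequence, $\y^L$ therefore converges to a point $\y^*$. This point satisfies \eqref{eq:br}, and $y_1^*$ maximizes $H(\cdot,y_2^*)$. Section~\ref{sec:three} shows that no such point exists. Hence the game has no pure equilibrium for all large $L$. \hfill$\blacksquare$

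\subsection{Proof of Theorem~\ref{thm:none} when $\alpha_1\in\{0,\infty\}$}
Let $p(Q)=\min\{4Q,Q+36\}$. Give each aggregator one user, with utilities $68x$ and $52x$. Each aggregator then maximizes its user's surplus.

An equilibrium remains an equilibrium if $p$ is replaced by an affine piece that is active there, since this can only make deviations more expensive. For the piece $4Q$, the best responses $y_1=(17-y_2)^+/2$ and $y_2=(13-y_1)^+/2$ force $\y=(7,3)$. For the piece $Q+36$, the best responses $y_1=(32-y_2)^+/2$ and $y_2=(16-y_1)^+/2$ force $\y=(16,0)$.

Neither is an equilibrium for $p$. At $(7,3)$, aggregator~1 raises its surplus from $196$ to $210$ by buying $14$. At $(16,0)$, it raises its surplus from $256$ to $288$ by buying $8$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}
Sufficiency in both parts follows from Theorem~\ref{thm:main}, using P1 and P3 for part~(ii). For necessity we take $Y=0$ and omit it from the notation.

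\subsubsection{Part (i), $0<\alpha<\infty$}
Choose $0<y^0<y<y^1$ with $p(y^0)<p(y)$. In Lemma~\ref{lem:approx} take $b_1=p(y)$ and $w_2=1$, and take $b_2$ so large that
\[
0<y\big(b_2-p(y)\big)<y^1\big(b_2-p(y^1)\big).
\]
Then $H(y)<H(y^1)$, and $H(y)$ does not depend on $w_1$. Since $b_1>p(y^0)$, a large $w_1$ also gives $H(y)<H(y^0)$. Both inequalities pass to $H_L$ for large $L$, so $J_L$ is not quasiconcave.

\subsubsection{Part (i), $\alpha\in\{0,\infty\}$}
If $Qp(Q)$ is not convex, its graph lies strictly above a chord over some $[y^0,y^1]$ at an interior point $y$. The slope $b$ of this chord is at least $p(y^1)$, because $p$ is nondecreasing. For a single user with utility $bx$, all three purchases are therefore feasible. The surplus $bQ-Qp(Q)$ takes the same value at $y^0$ and $y^1$, and a smaller value at $y$.

\subsubsection{Part (ii), $0<\alpha<1$}
Take one user with utility $c(12x-x^2)$ and $k$ users with utility $c(2x-x^2)$. When $y\ge2$ these $k$ users must receive nothing, so
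\[
J(2)=\phi_\alpha(16c)<\phi_\alpha(18c)=J(3).
\]
When $y=1$, dividing the energy equally among them gives $J(1)\ge k\,\phi_\alpha\big(c(k-1)/k^2\big)$, which tends to infinity with $k$. Thus $J(2)<\min\{J(1),J(3)\}$ for large $k$. \hfill$\blacksquare$

\section{Conclusion and Future Work}\label{sec:conc}
Concave utilities and an increasing price guarantee neither quasiconcavity nor a pure equilibrium in the game between fair aggregators. For social welfare and max-min fairness, convex expenditure is exactly the condition that gives quasiconcavity for all concave utilities. For the parameters in between, no nonconstant price does so. With quadratic utilities and a convex price, both conclusions hold as long as no $\alpha_j$ lies in $(0,1)$. It would be useful to know when the equilibrium of Theorem~\ref{thm:main} is unique, and how far Assumption~\ref{ass:curv}b) can be weakened.

\begin{thebibliography}{10}
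\bibitem{balancing}
J.~Li, M.~Motoki, and B.~Zhang, ``Balancing fairness and efficiency in energy resource allocations,'' in \emph{IEEE Conference on Decision and Control}, 2024. Theorem numbers refer to arXiv:2403.15616.

\bibitem{source}
J.~Li, M.~Motoki, and B.~Zhang, ``Strategic and fair aggregator interactions in energy markets: Mutli-agent [sic] dynamics and quasiconcave games,'' arXiv:2410.11296, 2024.

\bibitem{mo}
J.~Mo and J.~Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Transactions on Networking}, vol.~8, no.~5, pp.~556--567, 2000.

\bibitem{mss}
F.~H. Murphy, H.~D. Sherali, and A.~L. Soyster, ``A mathematical programming approach for determining oligopolistic market equilibrium,'' \emph{Mathematical Programming}, vol.~24, pp.~92--106, 1982.

\bibitem{ewerhart}
C.~Ewerhart, ``Cournot games with biconcave demand,'' \emph{Games and Economic Behavior}, vol.~85, pp.~37--47, 2014.

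\bibitem{novshek}
W.~Novshek, ``On the existence of Cournot equilibrium,'' \emph{Review of Economic Studies}, vol.~52, no.~1, pp.~85--98, 1985.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952, ch.~II.

\bibitem{gardner}
R.~J. Gardner, ``The Brunn--Minkowski inequality,'' \emph{Bulletin of the American Mathematical Society}, vol.~39, no.~3, pp.~355--405, 2002.

\bibitem{debreu}
G.~Debreu, ``A social equilibrium existence theorem,'' \emph{Proceedings of the National Academy of Sciences}, vol.~38, no.~10, pp.~886--893, 1952.

\bibitem{kakutani}
S.~Kakutani, ``A generalization of Brouwer's fixed point theorem,'' \emph{Duke Mathematical Journal}, vol.~8, no.~3, pp.~457--459, 1941.
\end{thebibliography}

\end{document}
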